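# Entropic Optimal Transport with Missing Data: A Sharp Threshold for Dimension-Free Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study entropic optimal transport between two bounded datasets whose entries are missing completely at random, with feature-dependent probabilities. Bleistein, Bellet and Josse (2025) treated this problem by low-rank matrix completion. We show that the need for a rank assumption is decided by an explicit critical observation probability $p_\star$. Above $p_\star$, the transport cost and the density of the optimal plan can be estimated at rate $n^{-1/2}$, with no logarithmic factor and no dependence on the rank or the dimension. Below $p_\star$, no estimator of the cost has this property. The dimension-free rate then becomes $n^{-\alpha}$ with $\alpha<1/2$. We determine $\alpha$ within a factor of four in general, and asymptotically exactly for very light and very heavy missingness. For data of rank $k$, the rate $n^{-1/2}$ holds at every observation probability with a constant exponential in $k$, and this growth is unavoidable below $p_\star$.

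## 1 Introduction

Datasets with many features seldom contain a complete record. Discarding incomplete rows leaves an exponentially small fraction of the sample, and filling the gaps with constants changes its distribution. Both defects matter when the aim is to compare two distributions.

Entropic optimal transport (OT) is a natural tool for this comparison. With $n$ complete observations in a ball, its cost and plan can be estimated at rate $n^{-1/2}$, with constants free of the dimension [17].

Bleistein, Bellet and Josse [3] initiated the study of the incomplete case. They complete both data matrices by singular value thresholding and then solve the transport problem. For data of rank $k$ in dimension $d$, their main result [3, Theorem 6.1] announces an error of order $\sqrt{k\log(n+d)/n}$ on the cost. It announces the square root of this quantity for the Kullback–Leibler (KL) error of the plan. These bounds deteriorate with the rank, and we will see that they cannot hold in the stated generality. This leaves a basic question open:

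> *how much missingness can entropic optimal transport tolerate before it loses its dimension-free parametric rate?*

**Contributions and Outline.** Section 4 identifies two targets of [3] that cannot be recovered. Section 5 constructs a completion that matches the Laplace transform of the hidden data. It attains the rate $n^{-1/2}$, at any rank, when the observation probabilities exceed an explicit threshold. The same section gives polynomial rates below the threshold, and a parametric rate at fixed rank. Section 6 proves that the threshold is exact.

## 2 Related Work

**Estimation with Missing Data.** The closest work is [3], whose missingness model, cost and two-step design we retain. Reweighting by inverse observation probabilities, with control variates, is classical [8, 18], and underlies the covariance estimator of Lounici [11]. Berrett [2] characterizes efficient estimation of linear functionals in fixed dimension, given a positive fraction of complete cases. Here that fraction may be arbitrarily small.

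**Population Recovery.** Inverting an erasure channel coordinate by coordinate, and trading bias for variance, are ideas from lossy population recovery on the hypercube [5, 14]. Polyanskiy, Suresh and Wu [16] showed that this problem stops being parametric at erasure probability $1/2$. Our threshold is of the same nature, but its location reflects the Euclidean geometry of the data and the analyticity of entropic potentials.

**Statistical Optimal Transport.** For complete data, Rigollet and Stromme [17] obtain dimension-free rates. Leung, Okada and Wong [10] determine the joint dependence on the sample size and the regularization in fixed dimension. Stability of potentials in weak norms is known with dimension-dependent constants [4, 12], and we use the contraction argument of [6, 12]. To remove the dimension, we prove a Wiener-type inversion lemma for a Fourier norm similar to Barron's [1].

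## 3 Setup and Mathematical Background

We write $\|\cdot\|$ for the Euclidean or Hermitian norm and $B$ for the closed unit ball of $\mathbb R^d$. The pairing $\langle\zeta,x\rangle=\sum_j\zeta_jx_j$ is bilinear. For a random variable $Z$, $\|Z\|_{L^2}=(\mathbb E|Z|^2)^{1/2}$. The proofs are collected in the Appendix.

### 3.1 Missing Values

Let $\mathbf X\in\mathbb R^{n\times d}$ and $\mathbf Y\in\mathbb R^{m\times d}$, with $n,m\ge2$, have rows $x_i$ and $y_j$ and empirical measures $\mu_n$ and $\eta_m$. The rows are either deterministic or drawn i.i.d. from $\mu$ and $\eta$.

**Assumption 1 (Bounded data).** All rows satisfy $\|x_i\|\le R_x$ and $\|y_j\|\le R_y$, where $R_x,R_y>0$ are known.

**Assumption 2 (Heterogeneous MCAR).** We observe a mask $\Omega_x=(\omega_{ij})$ and the entrywise product $\mathbf X\odot\Omega_x$. The $\omega_{ij}$ are independent Bernoulli variables with known parameters $p_j>0$, and are independent of the data. The same holds for $\mathbf Y$, with an independent mask and parameters $q_j$.

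We set $p=\min_jp_j$ and $q=\min_jq_j$.

### 3.2 Optimal Transport

For a nonzero positive semi-definite matrix $\mathbf M$ and $\varepsilon>0$, define
$$\mathbf W_\varepsilon(\mu,\eta)=\min_{\pi}\int(x-y)^\top\mathbf M(x-y)\,d\pi+\varepsilon\,\mathrm{KL}(\pi\,|\,\mu\otimes\eta),$$
where $\pi$ ranges over couplings of $\mu$ and $\eta$. For empirical measures, this differs from the entropy convention of [3] by the known constant $\varepsilon\log(nm)$.

Let $\rho_{\mu,\eta}$ be the density of the optimal coupling with respect to $\mu\otimes\eta$. The Schrödinger equations, recalled in Appendix A.2, extend it to all $\|x\|\le R_x$ and $\|y\|\le R_y$. The norm $\|\cdot\|_\infty$ refers to this set. The optimal coupling matrix of the data is $\mathbf\Pi_{ij}=\rho_{\mu_n,\eta_m}(x_i,y_j)/(nm)$.

### 3.3 The Critical Observation Probability

Put
$$\beta=\frac{2R_xR_y\|\mathbf M\|_{\rm op}}{\varepsilon},\qquad \tau=\frac{\pi}{2\beta},\qquad \lambda_p=\frac{1-p}{p},\qquad \Gamma(p)=\max_{s>0}\frac{\log(1+\lambda_p\sin^2s)}{2s}.$$
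For $p<1$ the maximum is attained in $(0,\pi/2)$. The function $\Gamma$ is continuous and decreases strictly from $+\infty$ to $0$ on $(0,1]$.

**Definition 3.1.** The *critical observation probability* $p_\star\in(0,1)$ is the solution of $\Gamma(p_\star)=\tau$. For $p\le p_\star$, let
$$\alpha_-(p)=\max\Big\{\frac{\tau}{2\Gamma(p)},\ \frac{\operatorname{arsinh}\tau}{2\operatorname{arsinh}(p^{-1/2})}\Big\},\qquad \alpha_+(p)=\frac{\log p_\star}{2\log p}.$$

Thus $p>p_\star$ if and only if $\varepsilon>\frac4\pi R_xR_y\|\mathbf M\|_{\rm op}\Gamma(p)$. On unit balls with the Euclidean cost, the critical value of $\varepsilon$ is about $0.024$ for $p=0.95$, and about $0.34$ for $p=1/2$.

## 4 Two Limits of Imputation

Theorem 6.1 of [3] allows additive i.i.d. centered noise of unknown law and bounded variance. It also asserts that the matrix $\mathbf\Pi$ is estimated consistently in KL. Neither is possible, even at rank one.

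**Proposition 4.1.** Let $d=1$ and $\mathbf M=R_x=R_y=1$.

1. Under such noise, $\mathbf W_\varepsilon(\mu,\eta)$ is not identifiable.
2. Without noise, if $\mu=\eta$ is uniform on $\{\pm1\}$, every estimator $\widehat{\mathbf\Pi}$ satisfies
$$\liminf_{n,m\to\infty}\ \mathbb E\sum_{i,j}|\widehat{\mathbf\Pi}_{ij}-\mathbf\Pi_{ij}|\ \ge\ (1-p)\tanh\beta .$$

By Pinsker's inequality, the second claim rules out consistency in KL when $p<1$.

The conflict with [3] can be traced to its use of Klopp's bound [9, Theorem 5]. That bound contains the largest expected number of observed entries in a row or column, which is at least $np$. In [3], this number is replaced by $\max_jp_j$.

We therefore work without noise, and we estimate the plan through its density.

## 5 Dimension-Free Estimation of Entropic Optimal Transport with Missing Data

### 5.1 Completion by Matching Laplace Transforms

Rescale the rows so that they lie in $B$. We will see that the transport problem is controlled by second moments and by integrals of functions in the class
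$$\mathcal G=\Big\{x\mapsto \frac{e^{\langle v,x\rangle}}{u_\nu(x)}\Big\},\qquad u_\nu(x)=\int e^{\langle v',x\rangle}d\nu(v'),$$
where $\|v\|\le\beta$ and $\nu$ is a probability measure on $\beta B$.

We first write these functions as mixtures of complex exponentials. For $a>0$, $b\ge1$ and $g:B\to\mathbb C$, set
$$\|g\|_*=\inf\Big\{\int e^{a\|\operatorname{Im}\zeta\|+b\|\operatorname{Re}\zeta\|}\,d|\gamma|(\zeta)\ :\ g(x)=\int e^{\langle\zeta,x\rangle}d\gamma(\zeta)\ \text{ on }B\Big\},$$
where $\gamma$ ranges over complex measures on $\mathbb C^d$.

**Lemma 5.1 (Dimension-free inversion).** If $a<\tau$, then $\sup_{g\in\mathcal G}\|g\|_*\le C(a,b,\beta)$ in every dimension.

It therefore suffices to estimate $\Phi_{\mathbf X}(\zeta)=n^{-1}\sum_ie^{\langle\zeta,x_i\rangle}$ with an error that grows with the frequency at an exponential rate smaller than $\tau$. For any constants $c_j$, the observable product
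$$\prod_j\Big[c_j+\frac{\omega_{ij}}{p_j}\big(e^{\zeta_jx_{ij}}-c_j\big)\Big]\tag{1}$$
is unbiased for $e^{\langle\zeta,x_i\rangle}$. At $\zeta=\mathrm i\xi$, its second moment is at most $\prod_j(1+\lambda_p|e^{\mathrm i\xi_jx_{ij}}-c_j|^2)$. To reach the exact threshold, we let $c_j$ depend on the frequency.

**Lemma 5.2 (Choice of control variate).** For every $s>0$ there is $c(s)\in[0,1]$ such that
$$\log\big(1+\lambda_p|e^{\mathrm it}-c(s)|^2\big)\le\Gamma(p)\,(t^2/s+s)\qquad\text{for all }t\in\mathbb R .$$

Set $c(0)=1$. If $\|\xi\|\le K$ and $c_j=c(\xi_j^2/K)$, summing over $j$ bounds the second moment of (1) by $e^{2\Gamma(p)K}$. This explains the condition $\Gamma(p)<\tau$.

**The estimator.** Fix $0<a<\tau$ and $0<\kappa<\min(a,1)$. For integers $K\ge1$, let
$$\mathcal Z_K=\{v+\mathrm i\xi:\ \|v\|\le\kappa K,\ \|\xi\|\le K\}.$$
Appendix B.4 specifies $a$, $\kappa$ and explicit estimators $\widehat\Phi_K$ of $\Phi_{\mathbf X}$ on $\mathcal Z_K$. Above the threshold, these are truncated averages of (1). With $z_{ij}=\omega_{ij}x_{ij}/p_j$, define also
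$$\Psi(\mathbf X)=\frac1n\sum_i\frac{x_i^\top\mathbf Mx_i}{\|\mathbf M\|_{\rm op}},\qquad \widehat\Psi=\frac1n\sum_i\frac{z_i^\top\mathbf Mz_i-\sum_j(1-p_j)\mathbf M_{jj}z_{ij}^2}{\|\mathbf M\|_{\rm op}}.$$
Among the matrices with rows in $B$ that agree with the observed entries, we choose $\widehat{\mathbf X}$ to minimize
$$D(\mathbf X')=|\Psi(\mathbf X')-\widehat\Psi|+\sup_{K\ge1}\ e^{-aK}\sup_{\zeta\in\mathcal Z_K}|\Phi_{\mathbf X'}(\zeta)-\widehat\Phi_K(\zeta)|.\tag{2}$$
When a rank bound is used, we impose it on $\mathbf X'$ and modify $\mathcal Z_K$ as described in Appendix B.4. We complete $\mathbf Y$ in the same way and undo the rescaling. Let $\widehat\mu$ and $\widehat\eta$ be the resulting empirical measures.

### 5.2 Main Result

**Theorem 5.3.** Under Assumptions 1 and 2, let $r_x$ be any applicable rate in the following list:

- **(a)** $r_x=n^{-1/2}$, if $p>p_\star$;
- **(b)** $r_x=n^{-\alpha}$ for any $0<\alpha<\alpha_-(p)$, if $p\le p_\star$;
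- **(c)** $r_x=(4/p)^kn^{-1/2}$, for any $p$, if $\mathbf X$ is known to have rank at most $k$.

Define $r_y$ likewise from $m$, $q$ and $\mathbf Y$. The corresponding completions satisfy
$$\big\|\mathbf W_\varepsilon(\widehat\mu,\widehat\eta)-\mathbf W_\varepsilon(\mu_n,\eta_m)\big\|_{L^2}\le C\big(\varepsilon+\|\mathbf M\|_{\rm op}R_x^2\big)r_x+C\big(\varepsilon+\|\mathbf M\|_{\rm op}R_y^2\big)r_y$$
and
$$\mathbb E\,\big\|\log\rho_{\widehat\mu,\widehat\eta}-\log\rho_{\mu_n,\eta_m}\big\|_\infty^2\le C\,(r_x^2+r_y^2).$$
The constant $C$ depends only on $\beta$, $p$, $q$ and the exponents chosen in case (b). For i.i.d. rows, both bounds also hold with $(\mu,\eta)$ in place of $(\mu_n,\eta_m)$.

Case (a) removes the rank, the dimension and the logarithm from the cost bound of [3]. It matches the complete-data rate of [17], even when the dimension is so large that no row is likely to be complete. Case (b) gives a dimension-free polynomial rate at every remaining level of missingness. Case (c) removes the dimension and the logarithm at fixed rank, for all $p$.

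The density bound has a consequence in KL. Let $\widetilde{\mathbf\Pi}$ be the probability matrix proportional to $\rho_{\widehat\mu,\widehat\eta}(x_i,y_j)$. It evaluates the learned density at the true points, so Proposition 4.1 does not apply to it.

**Corollary 5.4.** We have $\mathbb E\,\mathrm{KL}(\mathbf\Pi\,|\,\widetilde{\mathbf\Pi})\le C(r_x^2+r_y^2)$. When $p,q>p_\star$, this is $C(n^{-1}+m^{-1})$.

## 6 Sharpness of the Threshold

Take $\mathbf M=\mathbf I_d$, i.i.d. rows and $p_j=p$ for all $j$. Let
$$\mathcal R_n(d)=\inf_{\widehat W}\ \sup_{\mu,\eta}\ \mathbb E\,|\widehat W-\mathbf W_\varepsilon(\mu,\eta)|$$
be the minimax risk under Assumption 1. We allow the estimator to know $\eta$, which only strengthens the lower bounds.

**Theorem 6.1.** There are $c,C_0>0$, depending only on $\beta$, such that for every even $k\ge2$ and every $d\ge C_0k$,
$$\mathcal R_n(d)\ge c\,\varepsilon\,k^{-5/4}\,p_\star^{k/2}\min\{1,(np^k)^{-1/2}\}.$$
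In particular, if $p<p_\star$, then $\alpha_+(p)<1/2$, and there are $c',C'>0$ depending on $\beta$ and $p$ such that
$$\mathcal R_n(d)\ge c'\varepsilon\, n^{-\alpha_+(p)}(\log n)^{-5/4}\qquad\text{whenever } d\ge C'\log n .$$

Taking $k=2$ shows that the rate in Theorem 5.3(a) is optimal for the population cost. Below $p_\star$, the parametric rate fails by a power of $n$, already in logarithmic dimension.

The same failure occurs for the empirical cost when $m\ge n$, because the two costs differ by $O(n^{-1/2})$ by Lemmas A.1 and A.2. Hence no estimator satisfies the cost bound announced in [3] when $p<p_\star$.

Taking $n\ge p^{-k}$ shows that, in this regime, the constant in front of $n^{-1/2}$ must grow exponentially with the rank, as it does in Theorem 5.3(c).

To describe the slow regime, define the optimal exponent $\alpha_\star(p)=\sup\{\alpha:\sup_d\mathcal R_n(d)=O(n^{-\alpha})\}$.

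**Proposition 6.2.** We have $\alpha_\star(p)=1/2$ if and only if $p\ge p_\star$. For $p<p_\star$,
$$\alpha_-(p)\le\alpha_\star(p)\le\alpha_+(p)\le\min\{4,1/p\}\,\alpha_-(p).$$
Moreover, as $p\to0$ with $\beta$ fixed, $\alpha_\star(p)\sim\alpha_-(p)\sim\operatorname{arsinh}(\tau)/\log(1/p)$.

**Remark 1 (Heterogeneity).** A few rarely observed features do not change the rate. If all but $\ell$ features have $p_j\ge p'>p_\star$, then Theorem 5.3 holds with $r_x=(4/p)^{\ell/2}n^{-1/2}$, and $C$ also depends on $p'$ (see Appendix B.4). Conversely, the proof of Theorem 6.1 only needs $C_0k$ features observed with probability at most $p$. For a fixed infinite sequence $(p_j)$, the parametric rate therefore holds uniformly in $d$ if $\liminf_jp_j>p_\star$, and fails if $\liminf_jp_j<p_\star$.

## 7 Conclusion

The dimension-free parametric rate of entropic OT survives missingness when $\Gamma(p)<\tau$, and is lost when $\Gamma(p)>\tau$. It is attained by a completion that reproduces the distribution of the hidden data, without recovering individual entries.

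**Limitations and Future Work.**

1. Our guarantees are statistical. Problem (2) is not convex, and we do not give a polynomial-time algorithm for it.
2. The constants from our proof grow much faster than exponentially in $\beta$, and diverge as $p\downarrow p_\star$ in case (a).
3. The exact exponent for general $p<p_\star$ remains open, as do the subpolynomial factors at $p=p_\star$.

## A Supplementary Results and Mathematical Background

### A.1 Standard Inequalities

Let $\sigma_i,\sigma_i'$ be independent uniform signs, and let $\|\cdot\|_{\psi_2}$ be the sub-Gaussian norm. The following facts can be found in [7], unless another source is given.

- **Symmetrization.** For independent $Z_i$,
$$\Big\|\sup_F\Big|\sum_i\big(F(Z_i)-\mathbb EF(Z_i)\big)\Big|\Big\|_{L^2}\le2\,\Big\|\sup_F\Big|\sum_i\sigma_iF(Z_i)\Big|\Big\|_{L^2}.$$
- **Bounded differences.** If changing the $i$-th independent argument changes $F$ by at most $t_i$, then $\|F-\mathbb EF\|_{\psi_2}\le C\|t\|$.
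- **Vector contraction** [13]. If each $F_i:\mathbb R^2\to\mathbb R$ is $H$-Lipschitz, then for any bounded set of points $y\in(\mathbb R^2)^n$,
$$\mathbb E\sup_y\sum_i\sigma_iF_i(y_i)\le\sqrt2H\,\mathbb E\sup_y\sum_i(\sigma_iy_{i1}+\sigma_i'y_{i2}).$$
- **Chaining.** If a separable process satisfies $\|N_w-N_{w'}\|_{\psi_2}\le\operatorname{dist}(w,w')$ and $N_{w_0}=0$, then $\|\sup_w|N_w|\|_{L^2}\le C\int_0^{\rm diam}\sqrt{\log(1+\mathcal N(\delta))}\,d\delta$, where $\mathcal N(\delta)$ is the covering number.
- **Two-point bound.** If two laws of the observations are within $1/2$ in total variation, and their targets differ by $\delta$, the minimax absolute risk is at least $\delta/8$.
- **Chebyshev coefficients** [20, Theorem 8.1]. Let $F$ be entire and bounded by $H$ on $\{|\operatorname{Im}z|\le y\}$. Its Chebyshev expansion $\sum_lb_l\mathsf T_l$ on $[-1,1]$ satisfies $|b_l|\le2He^{-l\operatorname{arsinh}y}$.

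We also use that, for $\mathsf T_l(t)=\sum_rt_{lr}t^r$ and $y>0$,
$$\sum_r|t_{lr}|y^r=|\mathsf T_l(\mathrm iy)|\le e^{l\operatorname{arsinh}y}.$$

### A.2 Stability of the Transport Problem

From now on, both samples are rescaled to $B$. Put $\mathbf A=2R_xR_y\mathbf M/\varepsilon$, so that $\|\mathbf A\|_{\rm op}=\beta$. Expanding the square and using entropic duality (see [17, Section 2]), the original cost equals
$$R_x^2\int x^\top\mathbf Mx\,d\mu+R_y^2\int y^\top\mathbf My\,d\eta+\varepsilon\,\mathcal S(\mu,\eta),\tag{3}$$
where, with $g$ ranging over bounded functions,
$$\mathcal S(\mu,\eta)=\sup_g\Big\{\int g\,d\eta-\int\log\Big(\int e^{g(y)+\langle x,\mathbf Ay\rangle}d\eta(y)\Big)d\mu(x)\Big\}.\tag{4}$$
Moreover, $\rho_{\mu,\eta}(x,y)=e^{\langle x,\mathbf Ay\rangle}/(u(x)w(y))$. The positive functions $u,w$ on $B$ solve the Schrödinger equations
$$w=\mathcal T_\mu u,\qquad u=\mathcal T_\eta w,\qquad\text{where }\ \mathcal T_\mu u(y)=\int\frac{e^{\langle x,\mathbf Ay\rangle}}{u(x)}d\mu(x).$$
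We normalize $u(0)=1$. Then $u$ has the form $u_\nu$, and $w$ is a multiple of such a function. Define
$$\Delta(\mu,\mu')=\sup_{g\in\mathcal G}\Big|\int g\,d(\mu-\mu')\Big|.$$

**Lemma A.1.** With $\delta=\Delta(\mu,\mu')+\Delta(\eta,\eta')$,
$$|\mathcal S(\mu,\eta)-\mathcal S(\mu',\eta')|\le2\delta,\qquad \|\log\rho_{\mu,\eta}-\log\rho_{\mu',\eta'}\|_\infty\le5e^{4\beta}\delta .$$

*Proof.* With $\nu_t=(1-t)\delta_0+t\nu$, we have $\log u_\nu=\int_0^1(u_\nu-1)/u_{\nu_t}\,dt$. This is a difference of two averages of elements of $\mathcal G$. The logarithm in (4) equals some $\log u_\nu$ plus a constant. Changing one marginal at a time gives the first bound.

For the second, write $\operatorname{osc}=\sup-\inf$ on $B$, and let $u',w'$ solve the system for $(\mu',\eta')$. The derivative in $s$ of $\log\mathcal T_\mu(u^{1-s}u'^s)(y)$ is $\int\log(u/u')\,dP_{s,y}$. Here $P_{s,y}$ is the probability measure proportional to $e^{\langle x,\mathbf Ay\rangle}u^{s-1}u'^{-s}d\mu$.

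Since $P_{s,y}\ge e^{-2\beta}P_{s,0}$ for all $y$, this derivative has oscillation at most $(1-e^{-2\beta})\operatorname{osc}\log(u/u')$. Elements of $\mathcal G$ are at least $e^{-2\beta}$, so
$$|\log\mathcal T_\mu u'-\log\mathcal T_{\mu'}u'|\le e^{2\beta}\Delta(\mu,\mu').$$
It follows that
$$\operatorname{osc}\log(w/w')\le(1-e^{-2\beta})\operatorname{osc}\log(u/u')+2e^{2\beta}\Delta(\mu,\mu').$$
Adding the symmetric inequality gives $\operatorname{osc}\log(u/u')\le2e^{4\beta}\delta$. As $u(0)=u'(0)$, the same bound holds for $\|\log(u/u')\|_\infty$. Finally, $\|\log(w/w')\|_\infty\le\|\log(u/u')\|_\infty+e^{2\beta}\delta$. ∎

**Lemma A.2.** For i.i.d. rows, $\|\Delta(\mu_n,\mu)\|_{L^2}\le C(\beta)n^{-1/2}$.

*Proof.* Each $g\in\mathcal G$ is a ratio of two functions of the form $u_\nu$. These have norm at most $e^{\beta^2/2}$ in the reproducing kernel Hilbert space of $e^{\langle x,x'\rangle}$. By Cauchy–Schwarz,
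$$\mathbb E\sup_\nu\Big|\sum_i\sigma_iu_\nu(x_i)\Big|\le e^{(\beta^2+1)/2}\sqrt n.$$
Their values lie in $[e^{-\beta},e^\beta]$, where the ratio map is Lipschitz. Symmetrization and vector contraction bound $\mathbb E\Delta(\mu_n,\mu)$, and bounded differences bounds its variance. ∎

## B Proofs

We assume $p<1$, since otherwise $\widehat{\mathbf X}=\mathbf X$. We abbreviate $\lambda=\lambda_p$ and $\Gamma=\Gamma(p)$.

### B.1 Proof of Proposition 4.1

For the first claim, compare two models. In one, $\mu=\eta=\delta_0$ and the noise is a uniform sign. In the other, $\mu=\eta$ is uniform on $\{\pm1\}$ and the noise is zero. The observations have the same law, but the cost is zero in the first model and positive in the second.

For the second claim, $\rho_{\mu,\eta}(x,y)=1+xy\tanh\beta$ on $\{\pm1\}^2$. By Lemmas A.1 and A.2,
$$\mathbb E\max_{i,j}|nm\mathbf\Pi_{ij}-1-x_iy_j\tanh\beta|\to0.$$
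When $x_i$ is missing, it is a uniform sign conditionally on the observations and on $\mathbf Y$. The conditional mean of $|nm\widehat{\mathbf\Pi}_{ij}-1-x_iy_j\tanh\beta|$ is then at least $\tanh\beta$. Averaging over $i,j$ proves the claim. ∎

### B.2 Proofs of Lemmas 5.1 and 5.2

*Proof of Lemma 5.1.* The norm $\|\cdot\|_*$ is countably subadditive and dominates the supremum on $B$. It is submultiplicative, by convolution of representing measures. Since $\|e^{\langle v,\cdot\rangle}\|_*\le e^{b\beta}$, it suffices to bound $\|1/u\|_*$ for $u=u_\nu$. As in Newman's proof of Wiener's lemma [15], we expand around a simpler function.

Let $r$ be an integer, to be chosen below. Let $P$ be the orthogonal projection onto the span $E$ of the top $\min(r,d)$ eigenvectors of $\int vv^\top d\nu$. Put $u_0(x)=u(Px)$.

**Negative powers of $u_0$.** Fix $a'\in(a,\tau)$. For $x,y\in E$ with $\|y\|\le a'$,
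$$\operatorname{Re}u(x+\mathrm iy)\ge\cos(a'\beta)\,e^{-\beta\|x\|}>0.$$
For $k\ge1$, the function $F(z)=u(z)^{-k}e^{-k\langle z,z\rangle}$ is therefore holomorphic near this tube. Using $\beta\|x\|\le(\beta^2+\|x\|^2)/2$, we get
$$|F(x+\mathrm iy)|\le L_1^ke^{-\|x\|^2/2},\qquad L_1=e^{\beta^2/2+a'^2}/\cos(a'\beta).$$
Shifting the contour to $y=-a'\xi/\|\xi\|$ bounds the Fourier transform of $F$ on $E$ by $(2\pi)^{r/2}L_1^ke^{-a'\|\xi\|}$. Fourier inversion then gives $\|F\circ P\|_*\le C_rL_1^k$, where $C_r$ depends only on $r,a,a'$.

For a standard Gaussian vector $G$ on $E$, we have $e^{k\|Px\|^2}=\mathbb Ee^{\sqrt{2k}\langle G,x\rangle}$. The norm of this function is at most
$$\mathbb Ee^{b\sqrt{2k}\|G\|}\le e^{2b^2k}\,\mathbb Ee^{\|G\|^2/4}\le2^{r/2}e^{2b^2k}.$$
Multiplying the two bounds, with $L=L_1e^{2b^2}$,
$$\|u_0^{-k}\|_*\le2^{r/2}C_r\,L^k.\tag{5}$$
Note that $L$ does not depend on $r$.

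**Powers of the remainder.** Let $v\sim\nu$ and $w=v-Pv$, and let $U$ be uniform on $[0,1]$. Then
$$u(x)-u_0(x)=\mathbb E\big[\langle w,x\rangle e^{\langle Pv+Uw,x\rangle}\big].$$
For $\theta$ uniform on the unit circle and any $R>0$, we have $t=R^{-1}\mathbb E[\bar\theta e^{R\theta t}]$. Taking $k$ independent copies of $(v,U,\theta)$ yields
$$(u-u_0)^k(x)=R^{-k}\,\mathbb E\Big[\prod_l\bar\theta_l\ \exp\Big\langle\sum_l(Pv_l+U_lw_l)+RZ,\ x\Big\rangle\Big],\qquad Z=\sum_l\theta_lw_l.$$
Since $\|Pv_l+U_lw_l\|\le\beta$, this gives
$$\|(u-u_0)^k\|_*\le R^{-k}e^{b\beta k}\,\mathbb Ee^{(a+b)R\|Z\|}.$$

The matrix $\mathbb Eww^\top$ has trace at most $\beta^2$ and operator norm at most $\beta^2/r$. Hence $\mathbb E\langle w_1,w_2\rangle^2=\|\mathbb Eww^\top\|_{\rm F}^2\le\beta^4/r$. We also have
$$\|Z\|^2\le k\beta^2+\sum_{l\ne l'}|\langle w_l,w_{l'}\rangle|.$$
By Markov's inequality, $\mathbb P(\|Z\|>2\beta\sqrt k)\le k/\sqrt r$, while $\|Z\|\le k\beta$ always. With $R=\sqrt k/((a+b)\beta)$, we obtain
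$$\|(u-u_0)^k\|_*\le\Big(\frac{(a+b)\beta e^{b\beta}}{\sqrt k}\Big)^k\Big(e^{2k}+\frac{k\,e^{k^{3/2}}}{\sqrt r}\Big).$$

**Summing the series.** First choose $k_0$ with $\sqrt{k_0}\ge4L(a+b)\beta e^{b\beta+2}$. Then choose $r$ with $\sqrt r\ge k_0e^{k_0^{3/2}}$. Both depend only on $a,b,\beta$, and they give $\|(u-u_0)^{k_0}\|_*\le(2L)^{-k_0}$.

Since $\|u-u_0\|_*\le2e^{b\beta}$, submultiplicativity gives $\|(u-u_0)^k\|_*\le C(2L)^{-k}$ for all $k$. By (5), the $k$-th term of $\sum_{k\ge0}(u_0-u)^ku_0^{-k-1}$ has norm at most $C2^{-k}$. This geometric series therefore converges on $B$, its sum is $1/u$, and $\|1/u\|_*\le2C$. ∎

*Proof of Lemma 5.2.* If $\lambda\le\Gamma/s$, take $c=1$. The left side is then at most $\lambda t^2\le\Gamma t^2/s$.

Otherwise, let $g(u)=\log(1+\lambda\sin^2u)$, so that $g(u)\le2\Gamma u$. The ratio $g'(u)/(2u)$ tends to $\lambda$ at $0$ and vanishes at $\pi/2$. Choose $u\in(0,\pi/2)$ where it equals $\Gamma/s$, and set $c=\cos u$.

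The function $F(z)=\log(1+\lambda(1+c^2-2c\cos\sqrt z))$ is concave on $[0,\pi^2]$, because $-\cos\sqrt z$ is concave there. It satisfies $F(u^2)=g(u)$ and $F'(u^2)=g'(u)/(2u)=\Gamma/s$. For $|t|\le\pi$, the tangent inequality gives
$$F(t^2)\le2\Gamma u+\frac\Gamma s(t^2-u^2)\le\Gamma\Big(\frac{t^2}s+s\Big).$$
The case $|t|>\pi$ follows by periodicity of the left side. ∎

### B.3 A Uniform Deviation Bound

In this subsection, the data are fixed and $C$ depends only on $p$. Write $m_j=n^{-1}\sum_ix_{ij}^2$, so that $\sum_jm_j\le1$. For $w\in\mathbb C^n$, write $\|w\|_n=\|w\|/\sqrt n$.

For $\zeta=v+\mathrm i\xi$ and $c\in[0,1]^d$, we separate the large coordinates $L(\zeta)=\{j:|\zeta_j|>p/8\}$ from the others, and define
$$w_i=\prod_{j\in L(\zeta)}\Big[c_j+\frac{\omega_{ij}}{p_j}(e^{\zeta_jx_{ij}}-c_j)\Big],\qquad h_i=\prod_{j\notin L(\zeta)}\Big[1+\frac{\omega_{ij}}{p_j}(e^{\zeta_jx_{ij}}-1)\Big].$$
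These two variables are independent, and $\mathbb E[w_ih_i]=e^{\langle\zeta,x_i\rangle}$.

**Second moment of $w_i$.** Write $\zeta_jx_{ij}=s+\mathrm it$. The $j$-th factor has second moment at most $e^{2s}+\lambda|e^{s+\mathrm it}-c_j|^2$. By the triangle inequality in $\mathbb C^2$, the square root of this quantity is at most
$$(1+\lambda|e^{\mathrm it}-c_j|^2)^{1/2}+p^{-1/2}|e^s-1|\le(1+\lambda|e^{\mathrm it}-c_j|^2)^{1/2}e^{|s|/p}.$$
The last step uses $1+(e^{|s|}-1)/p\le e^{|s|/p}$. Therefore
$$\mathbb E|w_i|^2\le e^{2\|v\|/p}\prod_{j=1}^d\big(1+\lambda|e^{\mathrm i\xi_jx_{ij}}-c_j|^2\big).\tag{6}$$

**Truncation.** If $\|\zeta\|\le Q$, then $|L(\zeta)|\le64Q^2/p^2$ and
$$|w_i|\le\Lambda:=(3/p)^{64Q^2/p^2}e^Q.$$
Given $V\ge1$, set $T=\min(\Lambda,V\sqrt n)$. Let $[w]_T$ be the projection of $w$ onto the disc of radius $T$, and define
$$\widehat\Phi(\zeta,c)=\frac1n\sum_i[w_i]_T\,h_i .$$

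**Lemma B.1.** Let $Q\ge2$, $R\ge0$ and $A,V\ge1$. Let $J$ be a fixed set of at most $\Lambda^2/p$ features. Let $\Theta$ be a fixed set of pairs $(\zeta,c)$ with $\|\zeta\|\le Q$, $\|\operatorname{Re}\zeta\|\le R$ and $c_j=1$ for $j\notin J$. Suppose that, for each pair, $\mathbb E|w_i|^2\le V^2$ for all but at most $AnV^2/T^2$ rows. Then
$$\Big\|\sup_\Theta|\widehat\Phi(\zeta,c)-\Phi_{\mathbf X}(\zeta)|\Big\|_{L^2}\le CAQ^C\,\frac{Ve^{R/p}}{\sqrt n}.$$

*Proof.* **Small coordinates.** On the disc $|t|\le p/4$, we have $|e^t-1|\le p/2$. So $\ell_j(t)=\log(1+(e^t-1)/p_j)$ is holomorphic and bounded by $1$ there. Its Taylor coefficients satisfy $\ell_{j0}=0$, $\ell_{j1}=1/p_j$ and $|\ell_{jr}|\le(4/p)^r$. We have $h_i=e^{\varphi_i}$, with
$$\varphi_i=\sum_{r\ge1}\sum_{j\notin L(\zeta)}\ell_{jr}\zeta_j^r(\omega_{ij}x_{ij})^r .$$
The terms with $r\ge2$ contribute at most $\sum_{r\ge2}2^{-r}=1/2$ in modulus. Hence $|h_i|\le H:=e^{R/p+1/2}$.

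The vector $(\ell_{jr}\zeta_j^r)_{j\notin L(\zeta)}$ has norm at most $(8Q/p)2^{-r}$, and the vector $((\omega_{ij}x_{ij})^r)_j$ has norm at most $1$. For any fixed $w\in\mathbb C^n$, Cauchy–Schwarz gives
$$\mathbb E_\sigma\sup_\zeta\Big|\sum_i\sigma_i|w_i|\varphi_i\Big|\le(8Q/p)\|w\|.$$
Here $\zeta$ ranges over all vectors with $\|\zeta\|\le Q$ and $\|\operatorname{Re}\zeta\|\le R$.

Let $\operatorname{pr}$ be the projection onto the half-plane $\{\operatorname{Re}z\le\log H\}$. For $w_i\neq0$ and $\vartheta\in\{\pm1,\pm\mathrm i\}$, the map
$$y\mapsto\operatorname{Re}\big[\vartheta w_i\big(e^{\operatorname{pr}(y/|w_i|)}-1\big)\big]$$
is $H$-Lipschitz, and it sends $|w_i|\varphi_i$ to $\operatorname{Re}[\vartheta w_i(h_i-1)]$. Apply vector contraction for each $\vartheta$. The four suprema are nonnegative, because $\zeta=0$ is allowed, so their sum bounds $\sup_\zeta|\sum_i\sigma_iw_i(h_i-1)|$.

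Adding $\mathbb E_\sigma|\sum_i\sigma_iw_i|\le\|w\|$ and using bounded differences, the seminorm $N(w)=\sup_\zeta|n^{-1}\sum_i\sigma_iw_ih_i|$ satisfies, conditionally on the masks,
$$\|N(w)\|_{\psi_2}\le CQH\|w\|_n/\sqrt n.\tag{7}$$

**Large coordinates.** Let $\mathcal W$ consist of $0$ and the vectors $([w_i]_T)_i$ indexed by $\Theta$. We claim that, for every mask and every $\delta\le1$,
$$\log\mathcal N(\mathcal W,\|\cdot\|_n,\delta)\le CQ^5\log(e/\delta).\tag{8}$$
Consider a single factor of $w$, as a vector indexed by $i$. Its entries are bounded by $B_1=3e^Q/p$.

If $j\notin J$ and $m_j\le(p\delta/(Qe^Q))^2$, this factor is within $\delta$ of the constant $1$ in $\|\cdot\|_n$. There are at most $|J|+(Qe^Q/(p\delta))^2$ other features. For each of them, the factor is a $Ce^Q$-Lipschitz function of the three real parameters $(\zeta_j,c_j)$. Since $\log|J|\le CQ^2$, the logarithm of the $\delta$-covering number of all single factors is at most $CQ^2+C\log(1/\delta)$.

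After padding with ones, $w$ is a product of $\ell=\lceil64Q^2/p^2\rceil$ factors. Moving each by $\delta$ moves the product by at most $\ell B_1^\ell\delta$. Truncation is $1$-Lipschitz, so rescaling $\delta$ proves (8).

**Fluctuations.** Let $\hat r=\sup_{w\in\mathcal W}\|w\|_n$. By (8), the entropy integral of $\mathcal W$ is at most $CQ^C(1+\hat r)$. By hypothesis, each truncated vector satisfies $\mathbb E\|w\|_n^2\le2AV^2$. The map $w\mapsto(|w_i|^2)_i$ is $2T$-Lipschitz on $\mathcal W$. Symmetrization and chaining thus give
$$\mathbb E\hat r^2\le2AV^2+CQ^C\frac T{\sqrt n}(1+\mathbb E\hat r).$$
Since $T\le V\sqrt n$, this implies $\|\hat r\|_{L^2}\le CAQ^CV$.

Next, $|N(w)-N(w')|\le N(w-w')$. Symmetrization, (7) and chaining therefore give
$$\Big\|\sup_\Theta|\widehat\Phi-\mathbb E\widehat\Phi|\Big\|_{L^2}\le2\Big\|\sup_{w\in\mathcal W}N(w)\Big\|_{L^2}\le\frac{CQ^CH(1+\|\hat r\|_{L^2})}{\sqrt n}\le\frac{CAQ^CHV}{\sqrt n}.$$

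**Bias.** If $T=\Lambda$, truncation has no effect and there is no bias. Otherwise $T=V\sqrt n$, and there are at most $A$ exceptional rows, each with bias at most $2TH$. On any other row, independence of $w_i$ and $h_i$ bounds the bias by $H\,\mathbb E|w_i|^2/T\le HV/\sqrt n$. The average bias is at most $(1+2A)HV/\sqrt n$. ∎

### B.4 Proof of Theorem 5.3 and Corollary 5.4

Condition on the data. We first show, in each case, that
$$\|D(\mathbf X)\|_{L^2}\le Cr_x.\tag{9}$$
The estimator $\widehat\Psi$ is unbiased and averages independent terms bounded by $p^{-2}$. Its error is therefore at most $p^{-2}n^{-1/2}$ in $L^2$. It remains to bound $\sup_Ke^{-aK}E_K$, where
$$E_K=\sup_{\zeta\in\mathcal Z_K}|\widehat\Phi_K(\zeta)-\Phi_{\mathbf X}(\zeta)|.$$

**Case (a), and case (b) with $\alpha<\tau/(2\Gamma)$.** In case (a), set $\alpha=1/2$. In both cases $\alpha\le1/2$ and $2\alpha\Gamma<\tau$. Choose $a$ and $\kappa$ with $2\alpha\Gamma+2\kappa/p<a<\tau$.

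At level $K$, take
$$Q=2K,\qquad R=\kappa K,\qquad V=\exp(\Gamma K+\kappa K/p+\lambda/2).$$
For a set $J'$ of features, let $c^{J'}_j=c(\xi_j^2/K)$ if $j\in J'$, and $c^{J'}_j=1$ otherwise. Let
$$\widehat m_j=\frac1{np_j}\sum_i\omega_{ij}x_{ij}^2,\qquad \widehat J=\{j:\widehat m_j>\Lambda^{-2}\}.$$
Define $\widehat\Phi_K(\zeta)$ as the projection of $\widehat\Phi(\zeta,c^{\widehat J})$ onto the disc of radius $e^{\kappa K}$. This disc contains $\Phi_{\mathbf X}(\zeta)$, so projection does not increase the error, and $E_K\le2e^{\kappa K}$.

We now control the random set $\widehat J$. Put $t_n=16\log n/(np)$, and let $\mathcal E$ be the event that $\widehat m_j\ge m_j/2$ whenever $m_j>t_n$. There are at most $n$ such features. By the multiplicative Chernoff bound, each fails with probability at most $e^{-npm_j/8}\le n^{-2}$. Hence $\mathbb P(\mathcal E^c)\le1/n$.

Since $\widehat m_j\le m_j/p$, on $\mathcal E$ the set $\widehat J$ is one of the sets $J'$ satisfying
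$$\{j:m_j>2\Lambda^{-2}+t_n\}\subset J'\subset J:=\{j:m_j>p\Lambda^{-2}\}.$$
Let $\Theta$ consist of all pairs $(\zeta,c^{J'})$ with $\zeta\in\mathcal Z_K$ and $J'$ of this form. This family is deterministic, and $|J|\le\Lambda^2/p$.

Fix one such pair. If $\sum_{j\notin J'}\xi_j^2x_{ij}^2\le1$, then (6) and Lemma 5.2 give
$$\mathbb E|w_i|^2\le e^{2\kappa K/p}\,e^{\lambda}\exp\Big(\Gamma\sum_{j\in J'}\big(Kx_{ij}^2+\xi_j^2/K\big)\Big)\le V^2 .$$
By Markov's inequality, the fraction of other rows is at most $\sum_{j\notin J'}\xi_j^2m_j\le K^2(2\Lambda^{-2}+t_n)$.

We have $T^2\le V^2\min(\Lambda^2,n)$. Also $\min(\Lambda^2,n)\,n^{-1}\log n\le\log\Lambda^2$, because $t^{-1}\log t$ decreases for $t\ge e$. Together these give
$$T^2K^2(2\Lambda^{-2}+t_n)\le CK^4V^2.$$
So Lemma B.1 applies with $A=CK^4$. Combining it with $E_K\le2e^{\kappa K}$,
$$\|E_K\mathbf 1_{\mathcal E}\|_{L^2}\le CK^Ce^{2\kappa K/p}\min\{1,e^{\Gamma K}n^{-1/2}\}\le CK^Ce^{(2\alpha\Gamma+2\kappa/p)K}n^{-\alpha}.$$
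Multiplying by $e^{-aK}$ and summing over $K$ gives $Cn^{-\alpha}$. On $\mathcal E^c$ we have $\sup_Ke^{-aK}E_K\le2$, which contributes at most $2n^{-1/2}$. This proves (9).

For Remark 1, take $\Gamma$ and $c(\cdot)$ at $p'$, and keep $p$ elsewhere. Each of the $\ell$ exceptional features contributes at most $1+4\lambda\le4/p$ to (6). This multiplies $V$ by $(4/p)^{\ell/2}$.

**Case (b) with $2\alpha\operatorname{arsinh}(p^{-1/2})<\operatorname{arsinh}\tau$.** Here $\alpha\le1/2$, since $\tau\le\Gamma\le\sqrt\lambda/2$. Set $\varrho=e^{\operatorname{arsinh}(p^{-1/2})}$. Choose $a_0,a,\kappa$ with
$$\varrho^{2\alpha}<e^{\operatorname{arsinh}a_0},\qquad a_0+\kappa/p<a<\tau.$$

We estimate each moment tensor $M_r=n^{-1}\sum_ix_i^{\otimes r}$ by weighting every monomial by $\prod_j\omega_{ij}/p_j$, where $j$ runs over its distinct indices. The estimator $\widehat M_r$ is unbiased, and
$$\mathbb E\|\widehat M_r-M_r\|_{\rm F}^2\le p^{-r}/n.$$

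Expand $e^{\mathrm iKt}=\sum_lb_l\mathsf T_l(t)$ on $[-1,1]$, where $|b_l|\le2e^{a_0K-l\operatorname{arsinh}a_0}$. On $\mathcal Z_K$,
$$\Phi_{\mathbf X}(v+\mathrm i\xi)=\sum_lb_l\,\Phi_l,\qquad \Phi_l=\frac1n\sum_ie^{\langle v,x_i\rangle}\mathsf T_l(\langle\xi/K,x_i\rangle).$$
Expand $\Phi_l$ in moments and replace each $M_r$ by $\widehat M_r$. The series converges, because $\|\widehat M_r\|_{\rm F}\le p^{-r}$. Uniformly on $\mathcal Z_K$, the error is at most
$$\sum_{r,r'}\frac{(\kappa K)^{r}}{r!}\,|t_{lr'}|\,\|\widehat M_{r+r'}-M_{r+r'}\|_{\rm F}.$$
The $L^2$ norm of this sum is at most $e^{\kappa K/p}\varrho^l/\sqrt n$.

Define $\widehat\Phi_K$ by using these estimates when $\varrho^l\le\sqrt n$, and dropping the other terms. Since $|\Phi_l|\le e^{\kappa K}$,
$$\|E_K\|_{L^2}\le e^{\kappa K/p}\sum_l|b_l|\min\{1,\varrho^l/\sqrt n\}\le Ce^{(a_0+\kappa/p)K}n^{-\alpha}.$$
Summing against $e^{-aK}$ proves (9).

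**Case (c).** Choose $2\kappa/p<a<\tau$. In (2), restrict to matrices of rank at most $k$, and replace $\mathcal Z_K$ by
$$\mathcal Z_K'=\{v+\mathrm i\xi:\ \|v\|\le\kappa K,\ \|\xi\|\le2K^3,\ \#\{j:|\xi_j|>1\}\le2k\}.$$
Take $c\equiv1$. In (6), each coordinate with $|\xi_j|>1$ contributes at most $4/p$, and the others together contribute at most $e^\lambda$. Lemma B.1 therefore applies with
$$Q=3K^3,\quad R=\kappa K,\quad J=\emptyset,\quad A=1,\quad V=(4/p)^ke^{\kappa K/p+\lambda/2}.$$
With $\widehat\Phi_K=\widehat\Phi(\cdot,1)$, we get $\|E_K\|_{L^2}\le CK^Ce^{2\kappa K/p}r_x$. Summing against $e^{-aK}$ proves (9).

We also check that $\mathcal Z'_K$ controls every frequency in $\mathcal Z_K$. The rows of $\mathbf X$ and $\widehat{\mathbf X}$ lie in a subspace $E$ of dimension at most $2k$. Let $\|\xi\|\le K$ and $L_0=\{j:|\xi_j|>1\}$. Then $|L_0|\le K^2$ and $\sum_{j\in L_0}|\xi_j|\le K^2$.

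Among the linear forms $x\mapsto x_j$ on $E$, with $j\in L_0$, choose a basis $S$ of their span with maximal volume. By Cramer's rule, each of these forms is a combination of the basis with coefficients in $[-1,1]$.

We can thus move the part of $\xi$ supported on $L_0$ onto $S$, with coefficients at most $K^2$ in absolute value, without changing $\langle\xi,\cdot\rangle$ on $E$. Since $|S|\le\min(2k,K^2)$, the new vector has norm at most $K^3+K$ and at most $2k$ coordinates larger than $1$ in absolute value. Hence every $\zeta\in\mathcal Z_K$ agrees on $E$ with an element of $\mathcal Z_K'$.

**From Laplace transforms to transport.** The criterion $D$ is Borel in the observations and continuous on the compact feasible set, so a measurable minimizer exists. The true matrix is feasible, so $D(\widehat{\mathbf X})\le D(\mathbf X)$. In particular, $|\Psi(\widehat{\mathbf X})-\Psi(\mathbf X)|\le2D(\mathbf X)$.

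Every $\zeta=v+\mathrm i\xi$ belongs to some $\mathcal Z_K$ with $K\le1+\|\xi\|+\|v\|/\kappa$. In all cases, therefore,
$$|\Phi_{\widehat{\mathbf X}}(\zeta)-\Phi_{\mathbf X}(\zeta)|\le2e^aD(\mathbf X)\,e^{a\|\xi\|+(a/\kappa)\|v\|}.$$
Lemma 5.1, with $b=a/\kappa$, now gives $\Delta(\widehat\mu,\mu_n)\le CD(\mathbf X)$. The same argument applies to $\mathbf Y$. Both bounds of the theorem follow from (3), (9) and Lemma A.1.

For the population targets, add Lemma A.2 and the bound $\operatorname{Var}\Psi(\mathbf X)\le1/n$, and note that $r_x\ge n^{-1/2}$ in all cases.

For the corollary, let $G_{ij}=\log(\rho_{\widehat\mu,\widehat\eta}/\rho_{\mu_n,\eta_m})(x_i,y_j)$. Hoeffding's lemma gives
$$\mathrm{KL}(\mathbf\Pi\,|\,\widetilde{\mathbf\Pi})=\log\sum_{i,j}\mathbf\Pi_{ij}e^{G_{ij}}-\sum_{i,j}\mathbf\Pi_{ij}G_{ij}\le\tfrac12\max_{i,j}G_{ij}^2.$$
Taking expectations concludes. ∎

### B.5 Proof of Theorem 6.1

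**Reduction to a linear functional.** Let $N\le d$ be even, and set all coordinates after the first $N$ to zero. Let $\eta$ be uniform on $\pm(1,\dots,1)/\sqrt N$. Let $\mu$ be any law of $\sigma/\sqrt N$, with $\sigma\in\{\pm1\}^N$, that is invariant under $\sigma\mapsto-\sigma$. The quadratic terms in (3) are then constant.

With $\bar\sigma=N^{-1}\sum_j\sigma_j$, formula (4) reads
$$\mathcal S(\mu,\eta)=\sup_{g\in\mathbb R}\ -\,\mathbb E_\mu\log\cosh(\beta\bar\sigma+g).$$
The objective is even and concave in $g$. Hence $\mathcal S(\mu,\eta)=-\mathbb E_\mu f$, where $f(\sigma)=\log\cosh(\beta\bar\sigma)$.

**Fourier coefficients of $f$.** Integrating the classical identity $\int_0^\infty\sin(Kt)/\sinh(\tau K)\,dK=\beta\tanh(\beta t)$ in $t$ gives
$$f(\sigma)=\int_0^\infty\frac{1-\cos(s\sum_j\sigma_j)}{s\sinh(\tau Ns)}\,ds .$$
Write $\sigma_S=\prod_{j\in S}\sigma_j$. Under the uniform law, $\mathbb E[\sigma_Se^{\mathrm is\sum_j\sigma_j}]=(\mathrm i\sin s)^{|S|}(\cos s)^{N-|S|}$. So $\mathbb E[f\sigma_S]=0$ when $|S|$ is odd. For $|S|=k\ge2$ even,
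$$\mathbb E[f\sigma_S]=-(-1)^{k/2}I_k,\qquad I_k=\int_0^\infty\frac{\sin^ks\,\cos^{N-k}s}{s\sinh(\tau Ns)}\,ds.\tag{10}$$
The integrand is nonnegative, because $k$ and $N$ are even.

Let $s_\star\in(0,\pi/2)$ attain the maximum defining $\Gamma(p_\star)=\tau$. Then $e^{2\tau s_\star}=\cos^2s_\star+\sin^2s_\star/p_\star$. So there is $\theta\in(0,1)$ with
$$e^{-2\tau s_\star}\sin^2s_\star=p_\star\theta,\qquad e^{-2\tau s_\star}\cos^2s_\star=1-\theta.$$
Let $N$ be the smallest even integer with $N\ge k/\theta$. Then $N\le C_0k$ and $|k-\theta N|\le2$.

On an interval of length $c/N$ around $s_\star$, the integrand in (10) varies by a bounded factor. Restricting to this interval and using Stirling's formula,
$$\binom NkI_k^2\ge\frac c{N^2}\,p_\star^k\binom Nk\theta^k(1-\theta)^{N-k}\ge c\,k^{-5/2}p_\star^k.\tag{11}$$

**Two hypotheses.** Let $\phi=\binom Nk^{-1/2}\sum_{|S|=k}\sigma_S$. Under the uniform law, it has mean $0$ and variance $1$. Set
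$$\gamma=\tfrac14\min\{1,(np^k)^{-1/2}\},\qquad Z=1+\gamma\,\mathbb E|\phi|\in[1,2].$$
Let $\mu_\pm$ have densities $(1+\gamma|\phi|\pm\gamma\phi)/Z$ with respect to the uniform law. Both are symmetric probability measures. By (10) and (11), their costs differ by
$$2\varepsilon\gamma\,|\mathbb E[f\phi]|/Z\ge c\,\varepsilon\gamma\,k^{-5/4}p_\star^{k/2}.$$

Let $O$ be the set of observed features in one row. Given $O$, the two observed densities are at least $1/Z$, and they differ by $2\gamma\,\mathbb E[\phi\mid(\sigma_j)_{j\in O}]/Z$. This conditional expectation retains only the terms with $S\subset O$. The $\chi^2$ divergence between the two laws of a masked row is therefore at most
$$4\gamma^2\binom Nk^{-1}\sum_{|S|=k}\mathbb P(S\subset O)\le4\gamma^2p^k\le\frac1{4n}.$$
The KL divergence between the two samples is thus at most $1/4$, and their total variation distance is at most $1/2$. The two-point bound proves the first claim.

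For the second claim, take $k$ to be the smallest even integer with $k\ge\log n/\log(1/p)$. Then $np^k\le1$ and $p_\star^{k/2}\ge p_\star n^{-\alpha_+(p)}$. ∎

### B.6 Proof of Proposition 6.2

The characterization of $\alpha_\star=1/2$ and the inequalities $\alpha_-\le\alpha_\star\le\alpha_+$ follow from Theorems 5.3 and 6.1, together with $\alpha_-(p_\star)=1/2$.

**Comparison of the exponents.** Put $\ell=\log(1/p)$, $\ell_\star=\log(1/p_\star)$ and $c_0=\max_{s>0}\sin^2s/s\ge0.72$. For $x\in[0,1]$, concavity gives $x\ell\le\log(1+\lambda x)\le\lambda x$. Hence $\Gamma(p)\le c_0\lambda/2$, and in the same way $\tau\ge c_0\ell_\star/2$. The first term of $\alpha_-$ then yields
$$\alpha_-/\alpha_+\ge\log(1+\lambda)/\lambda\ge p.$$
For $p\ge1/8$, the middle expression is at least $(\log8)/7>1/4$.

For $p<1/8$, we have $\operatorname{arsinh}(p^{-1/2})\le\ell/2+1\le\ell$. The second term of $\alpha_-$ yields $\alpha_-/\alpha_+\ge\operatorname{arsinh}(\tau)/\ell_\star$. It remains to check that $\tau\ge\sinh(\ell_\star/4)$.

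- If $\ell_\star\le6$, convexity gives $\sinh(\ell_\star/4)\le\ell_\star\sinh(3/2)/6\le0.36\,\ell_\star\le\tau$.
- If $\ell_\star>6$, take $\sin s=2\lambda_{p_\star}^{-1/2}$, so that $s\le\pi\lambda_{p_\star}^{-1/2}$. Then $\tau\ge\frac{\log5}{2\pi}\sqrt{e^{\ell_\star}-1}\ge e^{\ell_\star/4}/2$.

**The limit $p\to0$.** We use mixtures of product measures with matching moments, as in [19]. Fix $y>\tau$ and let $\varrho=e^{\operatorname{arsinh}y}$. For even $N$, let $F(t)$ be the mean of $f$ when the $\sigma_j$ are i.i.d. with mean $t$. This is an even polynomial of degree at most $N$, with values in $[0,\beta]$ on $[-1,1]$. By (10),
$$F(0)-F(\mathrm iy)=\int_0^\infty\ \sum_{l\ge2\text{ even}}\binom Nl(y\sin s)^l\cos^{N-l}s\ \frac{ds}{s\sinh(\tau Ns)}.$$
The sum is nonnegative and at least $\frac12(\cos s+y\sin s)^N-1$. Since $y>\tau$, there are $c>0$ and an interval of small positive $s$ on which $\cos s+y\sin s\ge e^{\tau s+2c}$. Hence $|F(\mathrm iy)|\ge(N+1)e^{cN}$ for large $N$.

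Write $F=\sum_{l\le N}b_l\mathsf T_l$, so that $|b_l|\le2\beta$. Some even $l$ must satisfy $|b_l|\varrho^l\ge e^{cN}$. This forces $|b_l|\ge\varrho^{-l}$ and $l\ge c'N$, where $c'>0$ does not depend on $p$.

Draw $\vartheta\in[0,\pi]$ with density $(1\pm\cos l\vartheta)/\pi$, and then draw the $\sigma_j$ independently with mean $\cos\vartheta$. This defines two symmetric laws whose costs differ by $\varepsilon|b_l|$. Their marginals on fewer than $l$ features coincide, because $\cos l\vartheta$ is orthogonal to polynomials of degree less than $l$ in $\cos\vartheta$.

The two laws of a masked row are therefore within $2^Np^l\le(C_yp)^l$ in total variation, where $C_y=2^{1/c'}$. For $p<1/C_y$, take $n=\lfloor(C_yp)^{-l}/2\rfloor$. The two-point bound gives $\mathcal R_n(N)\ge\varepsilon\varrho^{-l}/8$. Letting $N\to\infty$,
$$\alpha_\star(p)\le\frac{\operatorname{arsinh}y}{\log(1/(C_yp))}.$$
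Now let $p\to0$, and then $y\downarrow\tau$. The matching lower bound is the second term of $\alpha_-(p)$. ∎
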